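# A Short Proof of Strong Uniform Consistency of the Cubic Spline Density Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a sample of size $n$ be drawn from a distribution on $[0,1]$, and let its empirical distribution function be interpolated by a cubic spline on a uniform mesh of step $h$, where $h\to0$ and $\ln n/(nh)\to0$. A theorem of Muminov and Soatov states, for two choices of boundary conditions, that the derivative of the spline converges uniformly with probability 1 to a function $g$ exactly when $g$ is a continuous density of the distribution. (Observations equal to $0$ are counted in the first cell.) We give a short elementary proof. It rests on a deterministic inequality: the uniform error of the spline estimate is at most eight times that of the histogram.

## Keywords

Strong Consistency, Cubic Spline, Density Estimation, Histogram, Uniform Metric

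## 1. Introduction

Let $N\ge3$, $h=1/N$ and $x_k=kh$ for $k=0,\dots,N$. For a function $g$ on $[0,1]$ write $\|g\|=\sup_{0\le x\le1}|g(x)|$.

**Definition.** A *cubic spline* is a function $S\in C^2[0,1]$ that is a polynomial of degree at most 3 on each cell $[x_{i-1},x_i]$. It *interpolates* the numbers $y_0,\dots,y_N$ if $S(x_k)=y_k$ for all $k$.

Put
$$d_i=\frac{y_i-y_{i-1}}{h},\qquad i=1,\dots,N.$$
In terms of these numbers, the two boundary conditions of Muminov and Soatov [1, Theorems 1 and 2] read
$$S'(0)=d_1,\qquad S'(1)=d_N, \tag{1}$$
and
$$S'(0)=\frac{11d_1-7d_2+2d_3}{6},\qquad S'(1)=\frac{11d_N-7d_{N-1}+2d_{N-2}}{6}. \tag{2}$$
Each determines a unique interpolating spline (see the end of Section 2.1).

Let $X_1,X_2,\dots$ be independent, identically distributed real random variables, and let $F_n(x)$ be the proportion of $X_1,\dots,X_n$ not exceeding $x$. For a nonrandom $N=N(n)$, let $S_N$ be the cubic spline that satisfies (1) or (2) and interpolates
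$$y_0=F_n(0-),\qquad y_k=F_n(x_k),\quad k=1,\dots,N.$$
The *spline estimate* of the density is $S_N'$. The numbers $d_i$ are now the heights of the histogram with bins $[0,x_1],(x_1,x_2],\dots,(x_{N-1},1]$. Taking $F_n(0-)$ rather than $F_n(0)$ matters only if there is an atom at $0$, and Section 3.2 covers the other choice.

The purpose of this paper is a simple proof of the main result of [1], Theorem 4, which characterizes the almost sure uniform convergence of $S_N'$ when $h\to0$ and $\ln n/(nh)\to0$. The proof in [1] represents $S_N'$ through a kernel built from the explicit inverse of the spline matrix, following Lii [2]. For sufficiency it uses a strong approximation of the empirical process by Brownian bridges, a bound on their modulus of continuity, and spline approximation theorems for the bias. For necessity it passes to expectations by uniform integrability, excludes atoms by a separate argument, and applies a spline convergence theorem.

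None of these tools is needed here. Lemma 1 bounds the error of the spline estimate by that of the histogram, using Taylor's formula at a single node. It applies to the whole error at once, so the bias of the spline needs no separate treatment. Lemma 2 bounds the error of the histogram. Necessity follows by integrating $S_N'$ along the sample path. Beyond calculus and linear algebra, we use only Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

The estimate goes back to Boneva, Kendall and Stefanov [3] and Wahba [4]; see also Berlinet [5] on spline methods in estimation. Characterizations of the same kind for kernel estimates are due to Schuster [6] and Nadaraya [7].

The ideas combined below have classical sources. Examining the node where $|S''|$ is largest is the diagonal dominance argument of spline theory, as in Sharma and Meir [8] and Ahlberg, Nilson and Walsh [9]. Lemma 2 is a standard application of Chernoff's method [10]; for early work on uniform convergence of histograms see Révész [11]. Lardjane [12] uses a reduction to the histogram for the frequency polygon. The integration in the proof of necessity is applied in [1] to the expectation of the estimate.

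## 2. Auxiliary Results

The first lemma involves no probability.

### 2.1. Lemma 1

*Let the cubic spline $S$ interpolate arbitrary real numbers $y_0,\dots,y_N$ and satisfy (1) or (2). Suppose that a function $g$ on $[0,1]$ and a number $\eta$ satisfy*
$$|d_i-g(x)|\le\eta\qquad\text{for all }x\in[x_{i-1},x_i],\ i=1,\dots,N. \tag{3}$$
*Then $\|S'-g\|\le8\eta$.*

**Proof.** For $0<k<N$, both $d_k$ and $d_{k+1}$ are within $\eta$ of $g(x_k)$, so they differ by at most $2\eta$. Put $d_0=S'(0)$ and $d_{N+1}=S'(1)$. The difference $d_0-d_1$ equals $0$ under (1) and $\frac56(d_1-d_2)-\frac13(d_2-d_3)$ under (2). The right end is symmetric. Hence
$$|d_{k+1}-d_k|\le\tfrac73\eta,\qquad k=0,\dots,N. \tag{4}$$

Since $S''$ is linear on each cell, $|S''|$ attains its maximum $K$ at a node $x_k$. Changing the signs of $S$, $g$ and the data if necessary, assume that $S''(x_k)=K$. On each cell adjacent to $x_k$, Taylor's formula for a cubic gives
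$$S(x_k\pm h)-S(x_k)\mp hS'(x_k)=\frac{h^2}{6}\bigl(2S''(x_k)+S''(x_k\pm h)\bigr)\ge\frac{h^2K}{6}.$$
Dividing by $h$, we get
$$d_{k+1}-S'(x_k)\ge\frac{hK}{6}\quad\text{if }k<N,\qquad\quad S'(x_k)-d_k\ge\frac{hK}{6}\quad\text{if }k>0.$$
The first left side is zero if $k=N$, and the second is zero if $k=0$. In every case their sum $d_{k+1}-d_k$ is at least $hK/6$. By (4), $hK\le14\eta$.

Finally, $d_i$ is the mean of $S'$ over $[x_{i-1},x_i]$. For $x$ in this cell,
$$|S'(x)-d_i|\le\frac1h\int_{x_{i-1}}^{x_i}K|x-t|\,dt\le\frac{hK}{2}\le7\eta .$$
Together with (3), this proves the lemma. ∎

The lemma also yields the familiar existence and uniqueness of the spline. The cubic splines form a space of dimension $N+3$, with basis $1,x,x^2,x^3$ and $(x-x_k)_+^3$, $0<k<N$. By the lemma with $g=0$ and $\eta=0$, the linear map $S\mapsto(S(x_0),\dots,S(x_N),S'(0),S'(1))$ into $\mathbb R^{N+3}$ is injective. It is therefore bijective.

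From now on the $d_i$ are the heights of the histogram.

### 2.2. Lemma 2

*Suppose that $\ln n/(nh)\to0$, that $g$ is continuous on $[0,1]$, and that*
$$P(0\le X_1\le x)=\int_0^xg(t)\,dt,\qquad 0\le x\le1. \tag{5}$$
*Put*
$$B=1+\|g\|,\qquad \varepsilon_n=\sqrt{\frac{12B\ln n}{nh}},\qquad \omega(h)=\sup_{|x-t|\le h}|g(x)-g(t)|.$$
*Then, with probability 1, inequality (3) holds with $\eta=\varepsilon_n+\omega(h)$ for all large $n$.*

**Proof.** The count $\nu_i=nhd_i$ is binomial with parameters $n$ and $p_i=\int_{x_{i-1}}^{x_i}g(t)\,dt\le Bh$. For $|\lambda|\le1$ we have $e^\lambda-1-\lambda\le\lambda^2$, so
$$Ee^{\lambda(\nu_i-np_i)}=\bigl(1+p_i(e^\lambda-1)\bigr)^ne^{-\lambda np_i}\le e^{np_i(e^\lambda-1-\lambda)}\le e^{Bnh\lambda^2}.$$
For large $n$ we have $\varepsilon_n\le1$ and $N\le n$. Markov's inequality with $\lambda=\pm\varepsilon_n/(2B)$ then gives
$$P\Bigl(\max_{1\le i\le N}|d_i-p_i/h|>\varepsilon_n\Bigr)\le2N\exp\Bigl(-\frac{nh\varepsilon_n^2}{4B}\Bigr)=\frac{2N}{n^3}\le\frac2{n^2}.$$
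By the Borel–Cantelli lemma, with probability 1 this maximum is at most $\varepsilon_n$ for all large $n$. Moreover, $p_i/h$ is the mean of $g$ over $[x_{i-1},x_i]$, so it is within $\omega(h)$ of every value of $g$ on that cell. ∎

## 3. Main Results and Proofs

### 3.1. Theorem

*Let $X_1$ have any distribution on the real line, let $S_N$ satisfy (1) or (2), and suppose that $h\to0$ and $\ln n/(nh)\to0$ as $n\to\infty$. For a real function $g$ on $[0,1]$,*
$$\|S_N'-g\|\to0\quad\text{with probability }1 \tag{6}$$
*if and only if $g$ is continuous and satisfies (5).*

*In particular, for a distribution concentrated on $[0,1]$, (6) holds if and only if $g$ is continuous on $[0,1]$ and is a density of the distribution with respect to Lebesgue measure.*

The last assertion is Theorem 4 of [1].

**Proof.** *Sufficiency.* Let $g$ be continuous and satisfy (5). By Lemmas 1 and 2, with probability 1, for all large $n$,
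$$\|S_N'-g\|\le8\left(\sqrt{\frac{12B\ln n}{nh}}+\omega(h)\right).$$
The right side tends to zero, by the assumptions on $h$ and the uniform continuity of $g$.

*Necessity.* Assume (6). Then $g$ is a uniform limit of continuous functions, so it is continuous. Fix $x\in[0,1]$, and for each $n$ choose a cell $[x_{i-1},x_i]$ containing $x$. Since $y_k-y_0=\int_0^{x_k}S_N'(t)\,dt$, we have
$$\Bigl|y_k-y_0-\int_0^xg(t)\,dt\Bigr|\le\|S_N'-g\|+h\|g\|,\qquad k=i-1,\ i.$$
As $y_{i-1}\le F_n(x)\le y_i$, the same bound holds with $F_n(x)$ in place of $y_k$. Thus $F_n(x)-y_0\to\int_0^xg(t)\,dt$ with probability 1.

On the other hand, $F_n(x)-y_0$ is the proportion of the sample lying in $[0,x]$. By the strong law of large numbers it tends to $P(0\le X_1\le x)$ with probability 1. The two limits coincide, which is (5). ∎

### 3.2. Remarks

1) Taking $y_0=F_n(0)$ discards the observations equal to $0$, which has the same effect as moving them to $-1$. The theorem, applied to the modified sample, covers this choice too, with $P(0<X_1\le x)$ on the left of (5). An atom at $0$ is then invisible to the estimate.

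2) Concentration on $[0,1]$ is a standing assumption in [1], and it cannot be deduced from (6). For the uniform distribution on $[0,2]$, the theorem gives (6) with $g\equiv1/2$.

3) An affine change of variable carries the theorem to any finite interval $[a,b]$.

## References

[1] Muminov, M.S. and Soatov, K.S. (2016) Strong Consistency of the Spline-Estimation of Probabilities Density in Uniform Metric. *Open Journal of Statistics*, **6**, 373-379.

[2] Lii, K.S. (1978) A Global Measure of a Spline Density Estimate. *Annals of Statistics*, **6**, 1138-1148.

[3] Boneva, L.I., Kendall, D.G. and Stefanov, I. (1971) Spline Transformations: Three New Diagnostic Aids for the Statistical Data-Analyst. *Journal of the Royal Statistical Society, Series B*, **33**, 1-70.

[4] Wahba, G. (1975) Interpolating Spline Methods for Density Estimation I. Equi-Spaced Knots. *Annals of Statistics*, **3**, 30-48.

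[5] Berlinet, A. (1980) Espaces autoreproduisants et mesure empirique. Méthodes splines en estimation fonctionnelle. Thèse de 3ème cycle, Université des Sciences et Techniques de Lille I.

[6] Schuster, E.F. (1969) Estimation of a Probability Density Function and Its Derivatives. *Annals of Mathematical Statistics*, **40**, 1187-1195.

[7] Nadaraya, E.A. (1983) Nonparametric Estimation of Probability Density and Regression Curve. Tbilisi University, Tbilisi.

[8] Sharma, A. and Meir, A. (1966) Degree of Approximation of Spline Interpolation. *Journal of Mathematics and Mechanics*, **15**, 759-767.

[9] Ahlberg, J.H., Nilson, E.N. and Walsh, J.L. (1967) The Theory of Splines and Their Applications. Academic Press, New York.

[10] Chernoff, H. (1952) A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations. *Annals of Mathematical Statistics*, **23**, 493-507.

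[11] Révész, P. (1972) On Empirical Density Function. *Periodica Mathematica Hungarica*, **2**, 85-110.

[12] Lardjane, S. (2022) Strong Uniform Consistency of the Frequency Polygon Density Estimator for Stable Non-Anticipative Stochastic Processes. arXiv:2205.12081.
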